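\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[body={16cm,24cm}, top=3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Loc}{Loc}
\begin{document}
\title{The number of sources that a fixed TDOA array can locate, with an application to the logarithmic sparse model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver array measures time differences of arrival (TDOA) with error of size $\sigma$, and does not know which measurement comes from which source. We ask how many random sources it can locate, and answer up to a constant factor for every array in every dimension. In the plane, $m$ receiver pairs can locate about $\sigma^{-(m-2)/(m-1)}$ sources. For a larger number $K\le 1/\sigma$, any list of positions that locates a fixed fraction of the sources needs at least a constant times $K^m\sigma^{m-2}$ entries, and this order is attained. Far above the threshold, the best estimator with $K$ points is asymptotically no better than one that ignores the data. Finally, for a planar array that surrounds the sources, we show that the logarithmic sparse model locates all of them within $O(\sigma)$, under arbitrary bounded errors, up to a constant fraction of the threshold. A linear program does the same.
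\end{abstract}
\textbf{keywords:} sparse recovery, multiple source location, TDOA, data association, threshold

\section{Introduction}
Sparse recovery looks for a solution of $Aw=b$ with few non-zero entries. Wang, Zhou, Wang and Ren \cite{WZWR} replace $\|w\|_0$ by
\[
\|w\|_{h_{p,q}}=\sum_j h_{p,q}(w_j),\qquad h_{p,q}(t)=\log(1+|t|^q/p),\qquad p>0,\quad 0<q\le 1,
\]
and use this model to locate several sources from power sums of unlabeled delays. Their experiments plot the success rate against the number of sources, for $6$, $7$ and $8$ receivers and for three levels of timing error. They find that five sources need far fewer than the fifteen receivers of a scheme with three receivers per source.

These experiments raise a question that, to our knowledge, has not been studied. \emph{For a fixed array, how does the number of sources that can be located grow as the timing error decreases, and does the logarithmic model attain this growth?}

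\subsection{Multiple source location problem and its exponent}
Fix finitely many distinct receivers in $\R^d$, $d\ge2$, and $m$ distinct pairs $\{a_i,a_i'\}$ of them. The delays of a point $x$ are
\[
\tau_i(x)=|x-a_i|-|x-a_i'|,\qquad i\in[m].
\]
Each $\tau_i$ is bounded and $2$-Lipschitz. The sources $X_1,\dots,X_K$ are independent, with a bounded density $\rho$ on a compact zone $\Omega$. Source $k$ produces the peaks
\[
Y_{k,i}=\tau_i(X_k)+\sigma\xi_{k,i},\qquad 0<\sigma\le1 .
\]
In Sections 2 and 3 the error vectors $\xi_k$ are independent of each other and of the sources, and have an arbitrary common density on $\R^m$. The \emph{data} are the $m$ unordered lists $\{Y_{1,i},\dots,Y_{K,i}\}$. An \emph{estimator} is a finite set $\hat X\subset\R^d$ computed from the data and the model. The expected fraction of sources that it locates within distance $t$ is
\[
\Loc(\hat X,t)=\frac1K\,\E\,\#\{k:\dist(X_k,\hat X)\le t\}.
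\]

For $I\subseteq[m]$, let $r(I)$ be the maximum over $x$ of the rank of $\{\nabla\tau_i(x):i\in I\}$. We assume throughout that a single source can be located without noise: $r([m])=d$, and $\tau=(\tau_1,\dots,\tau_m)$ is injective on a Borel set of full probability. For a partition $\cP$ of $[m]$ put $e(\cP)=\sum_{B\in\cP}r(B)-d$. Our answer is expressed by
\begin{equation}\label{eq:alpha}
\alpha=\min_{|\cP|\ge2}\frac{e(\cP)}{|\cP|-1},\qquad
N=N(K,\sigma)=\max_{\cP}K^{|\cP|}\sigma^{e(\cP)} .
\end{equation}
The partition with one block gives $N\ge K$, and $N=K$ exactly when $K\le\sigma^{-\alpha}$. Table \ref{tab} shows the exponent for the numbers of receivers used in \cite{WZWR}.

\begin{table}[h]
\centering
\caption{The exponent $\alpha$ in the plane}\label{tab}
\begin{tabular}{lccc}
\hline
Number of receivers & 6 & 7 & 8\\
\hline
One reference receiver & $3/4$ & $4/5$ & $5/6$\\
All pairs & $13/14$ & $19/20$ & $26/27$\\
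\hline
\end{tabular}
\end{table}

\subsection{Data association and planted matchings}
The sparse formulation of multiple source TDOA is due to Jamali-Rad and Leus \cite{JL}. Flood and Elvander \cite{FE} first compute candidate positions and then assign the peaks to them by optimal transport. Boutin and Kemper \cite{BK} study the matching of arrival times when the emission times are unknown.

A combination of peaks from different sources that fits a common position is called a \emph{ghost}. Counting ghosts is a familiar way to obtain sufficient conditions for recovery. Petra and Schn\"orr \cite{PS} use such a count in an average case analysis of noiseless projections of a grid along its axes. A similar comparison between the entropy of the sources and that of unordered lists occurs for random codes in unsourced random access \cite{FJC}.

The closest results concern planted matchings among several lists. Adomaityte et al.\ \cite{ATSZ} treat independent hyperedge weights by the cavity method, and Wee et al.\ \cite{WYFM} treat high-dimensional views. Wang and Hu \cite{WH} show that, for Gaussian features, almost exact recovery of the labels is governed by the shared information of \cite{CN,Chan}. The number $\alpha$ is this same minimum over partitions, with ranks in place of entropies, so the form of \eqref{eq:alpha} belongs to that line of work.

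Our problem needs more than a threshold for labels. Failure to recover the labels does not by itself prevent approximate location. In the other direction, a list has many pairs of peaks closer than $\sigma$ once $K^2\sigma$ is large, so the location of \emph{every} source cannot be deduced from exact matching. Moreover, the ghosts are all determined by the same $K$ points and are therefore dependent.

\subsection{The main contribution of this paper}
We prove the following.

i. For every array and all $K\le1/\sigma$, the shortest list that locates a fixed fraction of the sources within $O(\sigma)$ has order $N(K,\sigma)$. In particular, the number of sources that can be located has order $\sigma^{-\alpha}$, with no logarithmic loss.

ii. If $K\sigma^\alpha\to\infty$, the data are asymptotically useless even at the scale $K^{-1/d}$ of the distance between neighbouring sources. For uniform sources in a square, no estimator with $K$ points asymptotically beats a fixed hexagonal lattice.

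iii. For a planar array that surrounds the zone and $K\le c\sigma^{-\alpha}$, every solution of $l_{h_{p,q}}$-minimization locates every source within $O(\sigma)$, with probability tending to one. This holds for all $p$, all $q$ and all bounded errors at once, and also for the linear relaxation.

These statements are proved in Sections 2, 3 and 4 respectively.

\subsection{Some symbols}
We write $[n]=\{1,\dots,n\}$, $\tau_I=(\tau_i)_{i\in I}$ and $Y_{k,I}=(Y_{k,i})_{i\in I}$. The Euclidean norm is $|\cdot|$ and the maximum norm is $\|\cdot\|$. A \emph{$\delta$-cell} is a half-open cube of the grid $\delta\mathbb Z^d$. Entropy, differential entropy and mutual information are $\mathrm H$, $\mathrm h$ and $\mathrm I$, with natural logarithms. Constants $c,C>0$ may change from line to line. They may depend on the model and on parameters fixed in a proof, but never on $K$ or $\sigma$.

\section{The threshold and the optimal number of candidate positions}
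We begin by evaluating the exponent in dimensions two and three.

\begin{proposition}\label{prop:alpha}
We have $r(I)=|I|$ whenever $|I|\le2$. Consequently $\alpha\le(m-d)/(m-1)<1$, and the following hold.

(a) If $d=2$, then $\alpha=(m-2)/(m-1)$, and $N=\max\{K,K^m\sigma^{m-2}\}$ for $K\le1/\sigma$.

(b) If $d=3$ and $m_*=\max\{|I|:r(I)=2\}$, then $\alpha=1-\max\{2/(m-1),\,1/(m-m_*)\}$.
\end{proposition}
\begin{proof}
Let $i\ne j$, and suppose that $\nabla\tau_i$ and $\nabla\tau_j$ are everywhere dependent. Changing the sign of $\tau_i$ if necessary, we may assume that $a=a_i$ is not in the $j$-th pair. For a unit vector $n$, the gradient $\nabla\tau_i(a+tn)$ tends to $n-n'$ as $t\downarrow0$, where $n'$ is a fixed unit vector. These limits are not all parallel, so $\nabla\tau_j(a)=0$. Thus $a$ lies on the line through $a_j,a_j'$, outside the segment between them. The Hessian of $\tau_j$ at $a$ is then a non-zero multiple of the projection orthogonal to this line. Dividing $\nabla\tau_j(a+tn)$ by $t$ and letting $t\downarrow0$, we find that $n-n'$ is orthogonal to the line for every $n$ not parallel to it. This is impossible.

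The bound on $\alpha$ comes from the partition into singletons. For $d=2$, every other partition has a block of rank $2$, and hence $e(\cP)\ge|\cP|-1$. This gives (a). For $d=3$ put $b=\sum_{B\in\cP}(r(B)-1)$, so that
\[
\frac{e(\cP)}{|\cP|-1}=1-\frac{2-b}{|\cP|-1}.
\]
The case $b=0$ is the partition into singletons. The case $b=1$ has one block of rank $2$ and otherwise singletons. Larger $b$ gives a ratio of at least $1$. This proves (b).
\end{proof}

\begin{example}
Consider an L-shaped array in $\R^3$, with the reference at the corner and $m_1\ge m_2\ge2$ further receivers on the two arms. At a point off the plane of the array, the gradients of one arm lie in a plane that contains no gradient of the other arm. Hence $m_*=m_1$. Once $m_1>m_2$ we have $\alpha=1-1/m_2$, and further receivers on the long arm do not improve the exponent.
\end{example}

Let $G$ be the set of points, other than the receivers, at which every $\tau_I$ has rank $r(I)$. This set is open, and its complement has measure zero because the delays are real analytic away from the receivers. The main theorem of this section rests on two lemmas.

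\begin{lemma}\label{lem:vol}
Let $\Gamma\subset G$ be compact, $M\ge1$ and $\emptyset\ne I\subseteq[m]$. For every $y\in\R^I$ and every axis-parallel cube $Q$ of side $\delta$,
\[
\vol\{x\in\Gamma\cap Q:\|\tau_I(x)-y\|\le M\sigma\}\le C\sigma^{r(I)}\delta^{d-r(I)} .
\]
In particular, the volume without the restriction to $Q$ is at most $C\sigma^{r(I)}$. Moreover, the $M\sigma$-neighbourhood of $\tau_I(\Gamma)$ has volume at most $C\sigma^{|I|-r(I)}$.
\end{lemma}
\begin{proof}
By compactness it suffices to work near one point of $\Gamma$. There, $r(I)$ of the delays in $I$ and $d-r(I)$ Cartesian coordinates form a bi-Lipschitz chart. In this chart the first set lies in a box of volume $(2M\sigma)^{r(I)}\delta^{d-r(I)}$. By the constant rank theorem, the local image of $\tau_I$ lies in a Lipschitz image of an $r(I)$-dimensional cube. It is therefore covered by $C\sigma^{-r(I)}$ cubes of side $\sigma$.
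\end{proof}

A tuple $\bk\in[K]^m$ selects one peak from each list. We say that it \emph{fits $z$ within $t$} if $|Y_{k_i,i}-\tau_i(z)|\le t$ for all $i$. Its \emph{pattern} is the partition of $[m]$ in which $i$ and $j$ share a block when $k_i=k_j$. The true labels are used only in the analysis.

\begin{lemma}\label{lem:count}
Let $\cN$ be a set of at most $C\sigma^{-d}$ points. Suppose that $\PP(\|Y_{1,B}-\tau_B(z)\|\le t)\le C\sigma^{r(B)}$ for all $z\in\cN$ and all non-empty $B\subseteq[m]$. Then the expected number of pairs $(z,\bk)$ such that $z\in\cN$, $\bk$ has pattern $\cP$, and $\bk$ fits $z$ within $t$, is at most $C'K^{|\cP|}\sigma^{e(\cP)}$.
\end{lemma}
\begin{proof}
There are at most $K^{|\cP|}$ tuples with this pattern. Different blocks involve independent sources, so each pair has probability at most $\prod_{B\in\cP}C\sigma^{r(B)}$.
\end{proof}

The impossibility results use the following reduction. Call a model \emph{regular} if $\rho$ is supported in a compact set $\Gamma\subset G$, and the error density is bounded and supported in a cube $[-M,M]^m$.

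\begin{remark}\label{rem:reg}
Given $\varepsilon>0$, choose a compact $\Gamma\subset G$ and a bounded set $\Xi$ on which the error density is bounded, such that $\PP(X_1\in\Gamma,\ \xi_1\in\Xi)\ge1-\varepsilon$. Call source $k$ good if $X_k\in\Gamma$ and $\xi_k\in\Xi$. Condition on the set of good indices and on $(X_k,\xi_k)$ for all other indices. The $K'$ good sources then follow a fixed regular model, and the data are a function of their lists. Their position law is within $\varepsilon$ of $\rho$ in total variation. Finally, $\E(K-K')\le\varepsilon K$, and so $\PP(K'<K/2)\le2\varepsilon$.
\end{remark}

\begin{theorem}\label{thm:list}
Let $0<\varepsilon<1$.

(a) There is a constant $C$ such that, for all $K$ and $\sigma$, some estimator with at most $CN$ points satisfies $\Loc(\hat X,C\sigma)\ge1-\varepsilon$. If $K\le\sigma^{-\alpha}/C$, then $K$ points suffice.

(b) For every $R\ge1$ there is a constant $c>0$ such that, if $K\le1/\sigma$, every estimator with at most $cN$ points satisfies $\Loc(\hat X,R\sigma)\le\varepsilon$.
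\end{theorem}
\begin{proof}
(a) It suffices to reach $1-4\varepsilon$. Choose a compact $\Gamma\subset G$ of probability at least $1-\varepsilon$ on which $\tau$ is injective. Since $\tau$ has rank $d$ at every point of $\Gamma$, it is bi-Lipschitz on $\Gamma$. Choose $M$ with $\PP(\|\xi_1\|\le M)\ge1-\varepsilon$, and put $t=(M+2)\sigma$. Fubini's theorem and Lemma \ref{lem:vol} give
\[
\int_\Gamma\PP(\|Y_{1,B}-\tau_B(z)\|\le t)\,\rho(z)\,dz\le C\sigma^{r(B)} .
\]
By Markov's inequality, the probability bounds required in Lemma \ref{lem:count} hold on a set $\Gamma'\subseteq\Gamma$ of probability at least $1-2\varepsilon$. Let $\cN$ be a maximal $\sigma$-separated subset of $\Gamma'$. Accept each tuple that fits some point of $\cN$ within $t$, and output one such point for it.

Suppose that $X_k\in\Gamma'$ and $\|\xi_k\|\le M$. Then $(k,\dots,k)$ is accepted. Its output $z$ satisfies $\|\tau(z)-\tau(X_k)\|\le2t$, and hence $|z-X_k|\le C\sigma$. This locates an expected fraction of at least $1-3\varepsilon$.

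Let $F$ be the number of accepted non-constant tuples. Lemma \ref{lem:count} gives $\E F\le CN$. Returning the empty set when $F>CN/\varepsilon$ loses a further fraction of at most $\varepsilon$, which proves the first claim. If $\theta=K\sigma^\alpha\le1$, then $K^{|\cP|}\sigma^{e(\cP)}\le K\theta$ whenever $|\cP|\ge2$, so $\E F\le CK\theta$. We can keep at most $K$ tuples by discarding at most $F$ of them. This loses an expected fraction of at most $C\theta$, which proves the second claim.

(b) By Remark \ref{rem:reg} we may assume that the model is regular, because $N(K,\sigma)\le2^mN(K',\sigma)$ for $K'\ge K/2$. Let $\{B_1,\dots,B_s\}$ attain the maximum in \eqref{eq:alpha}, and put $r_j=r(B_j)$. Take independent uniform permutations $\Pi_1,\dots,\Pi_s$ of $[K]$, and let $D_{j,k}=Y_{\Pi_j(k),B_j}$. The data are a function of $D$.

We first bound the information in $D$. By Lemma \ref{lem:vol}, each $D_{j,k}$ lies in a fixed set of volume at most $C\sigma^{|B_j|-r_j}$. Since the error density is bounded, $\mathrm h(D\mid X,\Pi)\ge Km\log\sigma-CK$. Therefore
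\[
\mathrm I(X,\Pi;D)\le K\sum_jr_j\log(1/\sigma)+CK .
\]
Given $D$ and $X$, the index $\Pi_j(k)$ is one of the $l$ with $\|\tau_{B_j}(X_l)-D_{j,k}\|\le M\sigma$. The expected number of such $l$ is at most $1+CK\sigma\le C$. By Jensen's inequality $\mathrm H(\Pi\mid D,X)\le CK$, and hence $\mathrm I(\Pi;D\mid X)\ge s\log K!-CK$. Subtracting this from the previous bound gives
\[
\mathrm I(X;D)\le K\log(\sigma^{-d}/N)+CK .
\]
Let $W_k$ be the $\sigma$-cell of $X_k$. The $W_k$ are independent, so symmetry gives $K\,\mathrm I(W_1;D)\le \mathrm I(X;D)$. Also $\mathrm H(W_1)\ge d\log(1/\sigma)-C$. Hence
\begin{equation}\label{eq:ent}
\mathrm H(W_1\mid D)\ge\log N-C .
\end{equation}

We now bound the same entropy from above. Let $\mathcal A$ be the set of $\sigma$-cells meeting $\Gamma$ whose centre is fitted by some tuple within $(M+\sqrt d)\sigma$. Then $W_1\in\mathcal A$, and $\E|\mathcal A|\le CN$ by Lemmas \ref{lem:vol} and \ref{lem:count}. Let $\mathcal A'$ be the set of cells within distance $R\sigma$ of $\hat X$. It has at most $\beta N$ elements, where $\beta=(2R+2)^dc$. Given $D$, assign to a cell $W$ the weight
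\[
\frac{\mathbf 1\{W\in\mathcal A\}}{2|\mathcal A|}+\frac{\mathbf 1\{W\in\mathcal A'\}}{2\beta N}.
\]
These weights sum to at most one. Gibbs' inequality and $\log x\le x$ give
\[
\mathrm H(W_1\mid D)\le\log(2N)+\PP(W_1\in\mathcal A')\log\beta+\E|\mathcal A|/N .
\]
For $\beta<1$, comparison with \eqref{eq:ent} yields $\Loc(\hat X,R\sigma)\le\PP(W_1\in\mathcal A')\le C/\log(1/\beta)$. The constant $C$ does not depend on $c$, so a small $c$ completes the proof.
\end{proof}

Above the threshold, almost all entries of the list in part (a) are ghosts. Part (b) shows that no method of ghost elimination can shorten this list by more than a constant factor while keeping a fixed fraction of the sources.

\section{The loss of location information above the threshold}
Theorem \ref{thm:list} leaves open the possibility of locating the sources coarsely. To exclude it we need information bounds of size $o(K)$ in place of $O(K)$. The next lemma supplies them. It removes one sample at a time, an idea taken from the entropy bounds of Radhakrishnan \cite{Rad} and of Linial and Luria \cite{LL} for numbers of matchings.

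\begin{lemma}\label{lem:lists}
Let $\mu_0,\dots,\mu_s$ be measures of total mass at most $C_0$, where $C_0\ge1$. Let $Z=(Z_0,\dots,Z_s)$ have density $f$ with respect to their product. Suppose that, for some $0<n_0\le K$, its marginal densities satisfy
\begin{equation}\label{eq:marg}
f_J\le C_0\,n_0^{|J|-1}\qquad(J\subseteq\{0,\dots,s\},\ |J|\ge2).
\end{equation}
Take $K$ independent copies of $Z$, and let $L_j$ be the unordered list of their $j$-th coordinates. Then
\[
\mathrm I(L_0;L_1,\dots,L_s)\le CK(n_0/K)^{1/4},
\]
where $C$ depends only on $s$ and $C_0$.
\end{lemma}
\begin{proof}
Write $n$ independent copies of $Z$ as the rows of an array, and shuffle each column independently and uniformly. Let $\Lambda_n$ be the density of the result with respect to the law under which all entries are independent with the same marginals. Put $T_n=\E\log\Lambda_n$, with $\Lambda_0=1$. By the chain rule for relative entropy, the mutual information in the statement is at most $T_K$.

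For $0<\eta\le1$ define
\[
\bar f_j=\max(f_j,\eta),\qquad \ell=\frac{f}{\prod_jf_j},\qquad g=\frac{f}{\prod_j\bar f_j}.
\]
Then
\begin{equation}\label{eq:trunc}
\E\log\frac{\ell(Z)}{g(Z)}=\sum_j\int f_j\log\frac{\bar f_j}{f_j}\,d\mu_j\le\sum_j\int(\bar f_j-f_j)\,d\mu_j\le C\eta .
\end{equation}
As $g$ is bounded, this also shows that $0\le T_n\le nT_1<\infty$.

For an array $z$ and $\bk\in[n]^{s+1}$, let $z_\bk$ consist of entry $k_j$ of each column $j$. Let $z\setminus\bk$ be the array that remains. Given the shuffled array $z$, the probability that the last original row occupies the positions $\bk$ is
\[
\pi(\bk)=\frac{\ell(z_\bk)\,\Lambda_{n-1}(z\setminus\bk)}{n^{s+1}\Lambda_n(z)} .
\]
Compare this with the distribution $\pi'(\bk)$ proportional to $g(z_\bk)$. At the true positions $\bk^*$, Gibbs' inequality gives $\E\log(\pi(\bk^*)/\pi'(\bk^*))\ge0$. Here $z_{\bk^*}$ has the law of $Z$, and $z\setminus\bk^*$ is a shuffled array with $n-1$ rows. Using \eqref{eq:trunc} and Jensen's inequality, we obtain
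\begin{equation}\label{eq:rec}
T_n-T_{n-1}\le C\eta+\log\E\Big[n^{-s-1}\sum_\bk g(z_\bk)\Big].
\end{equation}

The sum in \eqref{eq:rec} is unchanged by shuffling, so we evaluate it on the original array. If $\bk$ has pattern $\mathcal Q$, then $z_\bk$ has density $\prod_{J\in\mathcal Q}f_J$. Put $n_1=C_0n_0\eta^{-2}$. Since $f_j\le\bar f_j$, condition \eqref{eq:marg} gives
\[
\E g(z_\bk)=\int f\prod_{J\in\mathcal Q}\frac{f_J}{\prod_{j\in J}\bar f_j}\;d\mu_0\cdots d\mu_s\le n_1^{\,s+1-|\mathcal Q|}.
\]
There are at most $n^{|\mathcal Q|}$ tuples with this pattern. A partition is determined by letting each $j\in[s]$ point to the preceding element of its block, if there is one, and this uses $s+1-|\mathcal Q|$ pointers. The expectation in \eqref{eq:rec} is therefore at most
\[
\sum_{\mathcal Q}(n_1/n)^{s+1-|\mathcal Q|}\le(1+sn_1/n)^s .
\]
Now use $\log(1+x)\le\sqrt x$ and sum over $n\le K$. We get $T_K\le C(\eta K+\eta^{-1}\sqrt{n_0K})$, and we take $\eta=(n_0/K)^{1/4}$.
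\end{proof}

The following theorem says that a score computed from the data cannot tell the sources from fresh samples of $\rho$, unless it varies on a scale much finer than $K^{-1/d}$.

\begin{theorem}\label{thm:nothing}
Let $\sigma\to0$ and $K\sigma^\alpha\to\infty$, and fix $A>0$. Let $\phi:\R^d\to[0,1]$ be any function chosen from the data, with Lipschitz constant at most $AK^{1/d}$. Then, uniformly over all rules for choosing $\phi$,
\[
\E\Big[\frac1K\sum_{k=1}^K\phi(X_k)-\int\phi(x)\rho(x)\,dx\Big]\longrightarrow0 .
\]
\end{theorem}
\begin{proof}
Passing to the good sources of Remark \ref{rem:reg} and discarding the event $K'<K/2$ changes the expectation by at most $4\varepsilon$. We may therefore assume that the model is regular.

Let $\{B_1,\dots,B_s\}$ attain the minimum in \eqref{eq:alpha}. For $\emptyset\ne J\subseteq[s]$ put $B_J=\bigcup_{j\in J}B_j$ and $r_J=r(B_J)$, and write $r_j=r(B_j)$. We claim that
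\begin{equation}\label{eq:opt}
\sum_{j\in J}r_j-r_J\le\alpha(|J|-1),\qquad r_j\le d-1 .
\end{equation}
The first relation is an equality for $J=[s]$. For a proper subset $J$, merging the blocks in $J$ gives a partition $\cP'$ with $e(\cP')\ge\alpha(s-|J|)$. Subtracting this from $\sum_{j\le s}r_j-d=\alpha(s-1)$ gives the relation. The second relation holds because a block of rank $d$ would force $\alpha\ge1$.

Fix $0<\varepsilon<1$ and let $\delta=\varepsilon K^{-1/d}$. We apply Lemma \ref{lem:lists} with $Z_0$ the $\delta$-cell of $X_1$ and $Z_j=Y_{1,B_j}$. Let $\mu_0$ give mass $\delta^d$ to each cell meeting $\Gamma$. Let $\mu_j$ be $\sigma^{r_j-|B_j|}$ times Lebesgue measure on the $M\sigma$-neighbourhood of $\tau_{B_j}(\Gamma)$. All these measures have bounded mass, by Lemma \ref{lem:vol}.

Given $X_1$, the vector $Y_{1,B_J}$ has Lebesgue density at most $C\sigma^{-|B_J|}$, supported within $M\sigma$ of $\tau_{B_J}(X_1)$. Put $\kappa=\sigma^{-\alpha}$. Lemma \ref{lem:vol} and \eqref{eq:opt} give
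\[
f_J\le C\sigma^{r_J-\sum_{j\in J}r_j}\le C\kappa^{|J|-1},\qquad
f_{J\cup\{0\}}\le C\kappa^{|J|-1}\delta^{-r_J}.
\]
Recall that $\kappa=o(K)$. The last bound is $O(K^{1-1/d})$ if $|J|=1$, and $O(\kappa^{|J|-1}K)$ if $|J|\ge2$. In both cases it is $o(K^{|J|})$. Hence \eqref{eq:marg} holds with some $n_0=o(K)$, and
\[
I_0:=\mathrm I(L_0;L_1,\dots,L_s)=o(K).
\]

Replace $\phi$ on each $\delta$-cell by its value at the centre, and let $F$ be the resulting expression in square brackets. This changes the expression by at most $A\sqrt d\,\varepsilon$. Now $F$ is a function of $L_0$ and of $(L_1,\dots,L_s)$. If these were independent, Hoeffding's lemma would give $\E e^{tF}\le e^{t^2/(8K)}$. As in \cite{RZ}, the Donsker--Varadhan inequality therefore gives $t\,\E F\le I_0+t^2/(8K)$ for all real $t$. Thus $|\E F|\le\sqrt{I_0/(2K)}\to0$. Finally, let $\varepsilon\to0$.
\end{proof}

\begin{corollary}\label{cor:hex}
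Let the sources be uniform on the unit square, and let $\sigma\to0$ with $K^{m-1}\sigma^{m-2}\to\infty$. Then
\[
\inf_{|\hat X|\le K}\ \frac1K\sum_{k=1}^K\E\dist(X_k,\hat X)^2=\Big(\frac5{18\sqrt3}+o(1)\Big)\frac1K ,
\]
where the infimum is over all estimators. This value is asymptotically attained without using the data.
\end{corollary}
\begin{proof}
We use the moment theorem of Fejes T\'oth \cite{FT}. For a convex polygon $P$ with at most six sides, a set $S$ of $K$ points and a nondecreasing function $\psi$, it states that
\[
\int_P\psi(\dist(x,S))\,dx\ge K\int_{H}\psi(|x|)\,dx ,
\]
where $H$ is the regular hexagon of area $\vol(P)/K$ centred at the origin. A regular hexagon of area one has circumradius less than one and second moment $5/(18\sqrt3)$. Hence $\phi(x)=\min\{1,K\dist(x,\hat X)^2\}$ has integral at least $5/(18\sqrt3)$ over the square. Its Lipschitz constant is at most $2\sqrt K$, so Theorem \ref{thm:nothing} gives the lower bound. For the upper bound, take the centres of at most $K$ regular hexagons of area $(1+o(1))/K$ from a tiling, which together cover the square.
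\end{proof}

\section{The recovery condition of $l_{h_{p,q}}$-minimization for multiple source location}
We now show that below the threshold no source need be lost. In this section $d=2$ and $m\ge3$. The errors are arbitrary numbers with $|\xi_{k,i}|\le1$, and they may depend on the sources. We assume that any two delays determine a position stably: for some $L\ge1$,
\begin{equation}\label{eq:B}
|x-y|\le L\,\|\tau_{\{i,j\}}(x)-\tau_{\{i,j\}}(y)\|\qquad(x,y\in\Omega,\ i\ne j).
\end{equation}
This holds when the receivers surround the zone.

\begin{lemma}\label{lem:convex}
Let $a_0,\dots,a_m$ be the extreme points of a convex polygon, let $\tau_i(x)=|x-a_i|-|x-a_0|$, and let $\Omega$ be a compact subset of the interior. Then \eqref{eq:B} holds.
\end{lemma}
\begin{proof}
It suffices to show that $(\tau_i,\tau_j)$ is an injective immersion of the interior. From an interior point, the three receivers $a_0,a_i,a_j$ are seen in distinct directions. Three distinct unit vectors are affinely independent, so the two gradients are independent.

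Suppose that interior points $x\ne y$ have the same two delays. Then $|a-x|-|a-y|$ takes a common value $b$ at the three receivers. We may assume that $b\ge0$ and $x=0$. Squaring $|a-y|=|a|-b$ gives
\[
\psi(a):=a\cdot y-b|a|=\tfrac12(|y|^2-b^2)=:\omega\ge0 .
\]
If $\omega=0$, all three receivers lie on the ray from $0$ through $y$, which is impossible. If $\omega>0$, they lie in the half-plane $a\cdot y>0$. One of them is then a combination $ta+t'a'$ of the other two, with $t,t'>0$. The triangle inequality gives $\omega=\psi(ta+t'a')\ge(t+t')\omega$. So this receiver lies in the convex hull of $0,a,a'$, and it is not an extreme point.
\end{proof}

\subsection{Sparse model with tolerance on the delays}
Let the grid $\cN$ be a maximal $\sigma$-separated subset of $\Omega$. A \emph{candidate} is a tuple $\bk$ that fits some grid point within $3\sigma$. Choose one such point $z_\bk$ for each candidate. Every constant tuple is a candidate, and every candidate satisfies
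\begin{equation}\label{eq:cand}
|\tau_i(z_\bk)-\tau_i(X_{k_i})|\le4\sigma\qquad(i\in[m]).
\end{equation}
With one unknown $w_\bk$ for each candidate, consider
\begin{equation}\label{eq:model}
\min_{w\ge0}\ \|w\|_{h_{p,q}}\qquad\text{s.t.}\qquad\sum_{\bk:\,k_i=k}w_\bk=1\quad(i\in[m],\ k\in[K]).
\end{equation}
When the peaks in each list are distinct and non-zero, a Vandermonde matrix transforms these constraints into the power sum equations
\[
\sum_\bk w_\bk Y_{k_i,i}^{\,u}=\sum_kY_{k,i}^{\,u}\qquad(i\in[m],\ u\in[K]).
\]
Thus \eqref{eq:model} is a version of the model of \cite{WZWR} with all $K$ powers. It differs in that the weights are non-negative and the tolerance is placed on the delays instead of on their power sums.

\begin{proposition}\label{prop:equiv}
For all $p>0$ and $0<q\le1$, the solutions of \eqref{eq:model} are exactly its feasible points with entries in $\{0,1\}$. These are also the feasible points that minimize $\|w\|_0$.
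\end{proposition}
\begin{proof}
A feasible point has entries in $[0,1]$ with sum $K$. Hence $\|w\|_0\ge K$, and by strict concavity $\|w\|_{h_{p,q}}\ge Kh_{p,q}(1)$. In each case equality holds exactly when all entries are $0$ or $1$. The constant tuples provide such a point.
\end{proof}

\subsection{Recovery of all sources}
Put $R_1=4+8L$, $R_2=mR_1$ and $R_3=4+2LR_2$. We describe two obstructions to recovery, both depending only on the positions of the sources. The second is a geometric form of the stopping sets of coding theory \cite{Di}.

\begin{definition}
The sources are \emph{crowded} if there are distinct $l,l_1,\dots,l_{m-1}$ such that each $l_t$ satisfies $|\tau_i(X_{l_t})-\tau_i(X_l)|\le R_3\sigma$ for some $i=i(t)$.

A \emph{port} is a pair $(k,i)\in[K]\times[m]$. A \emph{link} is a set of ports together with a \emph{mark}, of one of two kinds.

A \emph{short link} has ports $(k,i),(l,i)$ with $k\ne l$. Its mark is a number in $\sigma\mathbb Z$ within $R_2\sigma$ of both $\tau_i(X_k)$ and $\tau_i(X_l)$.

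A \emph{long link} has ports $(l_1,1),\dots,(l_m,m)$ with distinct $l_j$. Its mark is a point $z\in\cN$ with $|\tau_j(X_{l_j})-\tau_j(z)|\le R_2\sigma$ for all $j$.

A non-empty $S\subseteq[K]$ is \emph{closed} if each port in $S\times[m]$ belongs to a link whose sources all lie in $S$.
\end{definition}

\begin{lemma}\label{lem:det}
Suppose that the sources are not crowded and that there is no closed set. Then the support of every feasible point $w$ of \eqref{eq:model} splits into $K$ groups, where group $k$ has total weight one and satisfies $|z_\bk-X_k|\le4L\sigma$.
\end{lemma}
\begin{proof}
For each $i$, join $k$ and $l$ when $|\tau_i(X_k)-\tau_i(X_l)|\le R_1\sigma$, and call the connected components \emph{$i$-clusters}. A connected set of $m$ sources would be crowded. So each cluster has at most $m-1$ members, and their values of $\tau_i$ differ by at most $(m-2)R_1\sigma$.

If a candidate has a repeated index, assign it to one such index $k$. By \eqref{eq:B} and \eqref{eq:cand}, $|z_\bk-X_k|\le4L\sigma$. It follows that $k_i$ lies in the $i$-cluster of $k$ for every $i$. The unassigned candidates have $m$ distinct indices. Let $u_k$ be one minus the weight assigned to $k$. Summing the constraints over an $i$-cluster $Q$ gives
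\begin{equation}\label{eq:bal}
\sum_{k\in Q}u_k=\sum_{\bk\text{ unassigned},\ k_i\in Q}w_\bk .
\end{equation}
If $S=\{k:u_k\ne0\}$ is empty, all unassigned candidates have weight zero and we are done. We show that otherwise $S$ is closed.

Take $k\in S$ and $i\in[m]$, and let $Q$ be the $i$-cluster of $k$. If $Q$ contains another member of $S$, we obtain a short link through $(k,i)$. If not, the left side of \eqref{eq:bal} is $u_k\ne0$. Hence some unassigned $\bk$ of positive weight has $k_i\in Q$. By \eqref{eq:bal} again, for every $j$ the $j$-cluster of $k_j$ contains some $l_j\in S$, and $l_i=k$. Therefore
\[
|\tau_j(X_{l_j})-\tau_j(z_\bk)|\le((m-2)R_1+4)\sigma\le R_2\sigma .
\]
If two of the $l_j$ were equal to the same $l$, then \eqref{eq:B} would give $|z_\bk-X_l|\le LR_2\sigma$. We would then have $|\tau_j(X_{k_j})-\tau_j(X_l)|\le R_3\sigma$ for all $j$. At least $m-1$ of the distinct indices $k_j$ differ from $l$, so the sources would be crowded. Hence the $l_j$ are distinct, and they form a long link through $(k,i)$.
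\end{proof}

\begin{lemma}\label{lem:prob}
Put $\lambda=K^{m-1}\sigma^{m-2}$ and $\gamma=\lambda+K\sigma$. If $\gamma$ is below a suitable constant, then the probability that the sources are crowded or have a closed set is at most $CK\sigma\gamma$.
\end{lemma}
\begin{proof}
By \eqref{eq:B}, prescribing two different delays to accuracy $R_3\sigma$ confines a point of $\Omega$ to a set of diameter $O(\sigma)$. Such a set has probability at most $C\sigma^2$ and contains at most $C$ grid points. Summing over $C/\sigma$ values of the second delay, we see that prescribing one delay gives probability at most $C\sigma$ and at most $C/\sigma$ grid points. In particular, crowding has probability at most $CK(K\sigma)^{m-1}=CK\sigma\lambda$. Note also that there are at most $C/\sigma$ possible short marks and $C/\sigma^2$ possible long marks.

\emph{A chain in a closed set.} Given a closed set $S$, we build links $e_1,e_2,\dots$ and pivots $v_0,v_1,\dots$ inside $S$. Start with any $v_0$, a link $e_1$ through one of its ports, and another source $v_1$ of $e_1$. Given $e_n$ and $v_n$, choose a link $e_{n+1}$ through a port of $v_n$ different from the one used in $e_n$. Call a source of $e_{n+1}$ other than $v_n$ \emph{old} if it occurs in an earlier link, and \emph{new} otherwise.

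Stop if $e_{n+1}$ is short with an old source, or long with at least two old sources. In every other case $e_{n+1}$ has a new source, because $m\ge3$, and we take one as $v_{n+1}$. Since $S$ is finite, the process stops.

\emph{Counting chains.} A \emph{scheme} of length $n$ is a deterministic choice of the ports, marks and pivots of a possible run $e_1,\dots,e_n,v_0,\dots,v_n$ that has not stopped. Each port of each link imposes one inequality. Call the scheme \emph{realized} if all these inequalities hold, except possibly the single one that involves $v_n$. This event is independent of $X_{v_n}$ and of all sources outside the scheme.

Let $E_n$ be the expected number of realized schemes of length $n$. Counting marks, labels and inequalities for the two kinds of link gives
\[
E_1\le C\sigma^{-1}K^2\sigma+C\sigma^{-2}K^m\sigma^{m-1}\le C\gamma K/\sigma .
\]
Fix a scheme of length $n$, condition on the positions of its sources other than $v_n$, and suppose that it is realized. An extension imposes two inequalities on $X_{v_n}$, in different delays. They hold with probability at most $C\sigma^2$. Each new source other than $v_{n+1}$ contributes an independent factor of at most $C\sigma$. An old source, once chosen, restricts the mark to $C/\sigma$ grid points. Up to constants, the extensions are therefore counted as follows.
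\begin{center}
\begin{tabular}{lcccc}
\hline
$e_{n+1}$ & Labels & Marks & Probability & Product\\
\hline
short, with a new source & $K$ & $\sigma^{-1}$ & $\sigma^2$ & $K\sigma$\\
long, with no old source & $K^{m-1}$ & $\sigma^{-2}$ & $\sigma^2\sigma^{m-2}$ & $\lambda$\\
long, with one old source & $K^{m-1}$ & $\sigma^{-1}$ & $\sigma^2\sigma^{m-3}$ & $\lambda$\\
\hline
\end{tabular}
\end{center}
Thus $E_n\le(K/\sigma)(C\gamma)^n$.

If the process stops at $e_{n+1}$, the mark of this link is determined, up to $C$ choices, by one old port in the short case and by two in the long case. There are at most $Cn^2$ choices of these ports. For each choice, the two inequalities for $v_n$ hold with conditional probability at most $C\sigma^2$. Hence, when $C\gamma\le1/2$,
\[
\PP(\text{a closed set exists})\le\sum_{n\ge1}\frac K\sigma(C\gamma)^n\cdot Cn^2\sigma^2\le C'K\sigma\gamma . \qedhere
\]
\end{proof}

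\begin{theorem}\label{thm:all}
Let $d=2$ and $m\ge3$, and assume \eqref{eq:B}. There are constants $c,C>0$ with the following property. If
\[
K\le c\,\sigma^{-(m-2)/(m-1)},
\]
then with probability at least $1-C\sigma^{1/(m-1)}$ over the sources, the following hold for all errors $|\xi_{k,i}|\le1$.

(a) For all $p>0$ and $0<q\le1$, every solution of \eqref{eq:model} selects $K$ candidates, whose positions can be numbered so that $|z_k-X_k|\le4L\sigma$ for all $k$.

(b) Every feasible point of \eqref{eq:model} splits into $K$ groups of weight one, with group $k$ lying within $4L\sigma$ of $X_k$.
\end{theorem}
\begin{proof}
We have $\lambda\le c^{m-1}$ and $K\sigma\le c\,\sigma^{1/(m-1)}$, so Lemma \ref{lem:prob} applies when $c$ is small. Lemma \ref{lem:det} then gives (b), and Proposition \ref{prop:equiv} gives (a).
\end{proof}

\begin{corollary}
In the setting of Lemma \ref{lem:convex} with $m\ge3$, let the errors be random as in Section 1.1, with a density on $[-1,1]^m$. Fix $R\ge4L$ and $\varepsilon>0$. There are constants $c,C>0$ such that the following hold.

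(a) If $K\le c\sigma^{-(m-2)/(m-1)}$, then model \eqref{eq:model} locates all sources within $R\sigma$, with probability tending to one as $\sigma\to0$.

(b) If $C\sigma^{-(m-2)/(m-1)}\le K\le1/\sigma$, then every estimator with $K$ points has $\Loc(\hat X,R\sigma)\le\varepsilon$.
\end{corollary}
\begin{proof}
Part (a) is Theorem \ref{thm:all}. In part (b), $N/K=K^{m-1}\sigma^{m-2}\ge C^{m-1}$, so Theorem \ref{thm:list}(b) applies when $C$ is large.
\end{proof}

\begin{remark}
The $l_1$ norm is constant on the feasible set of \eqref{eq:model}. So Theorem \ref{thm:all}(b) is a recovery result for $l_1$-minimization, which is a linear program with at most $K^m$ variables. In this setting the logarithmic penalty can improve on the number of sources handled by $l_1$-minimization by at most a constant factor.
\end{remark}

\section{Conclusion}
A fixed TDOA array with timing error $\sigma$ can locate a number of random sources of order $\sigma^{-\alpha}$, where $\alpha=(m-2)/(m-1)$ in the plane. Beyond this number the ghosts can be thinned by only a constant factor, and far beyond it the data do not help even at the scale of the source spacing. For a surrounding planar array, $l_{h_{p,q}}$-minimization attains the optimal order without losing any source.

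Two questions remain open. We have not determined the best constant in front of $\sigma^{-\alpha}$, and it may differ between the logarithmic model and the linear program. Also, Theorems \ref{thm:list} and \ref{thm:nothing} allow receivers anywhere, including inside the zone, whereas recovery of every source is proved only under condition \eqref{eq:B}.

\begin{thebibliography}{99}
\bibitem{WZWR} C. Wang, F. Zhou, W. Wang and K. Ren, The unified theoretical frame of logarithmic alternative model for sparse information recovery and its application in multiple source location problem by TDOA, arXiv:2002.04463, 2020.
\bibitem{JL} H. Jamali-Rad and G. Leus, Sparsity-aware multi-source TDOA localization, \emph{IEEE Trans. Signal Process.} 61 (2013), 4874--4887.
\bibitem{FE} G. Flood and F. Elvander, Multi-source localization and data association for time-difference of arrival measurements, arXiv:2403.10329, 2024.
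\bibitem{BK} M. Boutin and G. Kemper, Multilateration and signal matching with unknown emission times, arXiv:2207.04544, 2022.
\bibitem{PS} S. Petra and C. Schn\"orr, Average case recovery analysis of tomographic compressive sensing, arXiv:1208.5894, 2012.
\bibitem{FJC} A. Fengler, P. Jung and G. Caire, SPARCs for unsourced random access, \emph{IEEE Trans. Inform. Theory} 67 (2021).
\bibitem{ATSZ} U. Adomaityte, A. Toshniwal, G. Sicuro and L. Zdeborov\'a, Planted matching problems on random hypergraphs, arXiv:2209.03423, 2022.
\bibitem{WYFM} T. L. H. Wee, K. Y. Yang, Z. Fan and C. Mao, Geometric planted matchings in high dimensions: the power of multiple views, arXiv:2607.09026, 2026.
\bibitem{WH} R. Wang and J. Hu, Shared information governs multi-view planted matching, arXiv:2611.32892, 2026.
\bibitem{CN} I. Csisz\'ar and P. Narayan, Secrecy capacities for multiple terminals, \emph{IEEE Trans. Inform. Theory} 50 (2004).
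\bibitem{Chan} C. Chan, A. Al-Bashabsheh, J. B. Ebrahimi, T. Kaced and T. Liu, Multivariate mutual information inspired by secret-key agreement, \emph{Proc. IEEE} 103 (2015).
\bibitem{Rad} J. Radhakrishnan, An entropy proof of Bregman's theorem, \emph{J. Combin. Theory Ser. A} 77 (1997).
\bibitem{LL} N. Linial and Z. Luria, An upper bound on the number of high-dimensional permutations, \emph{Combinatorica} 34 (2014).
\bibitem{RZ} D. Russo and J. Zou, Controlling bias in adaptive data analysis using information theory, \emph{Proc. AISTATS}, 2016.
\bibitem{FT} L. Fejes T\'oth, \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}, 2nd ed., Springer, 1972.
\bibitem{Di} C. Di, D. Proietti, I. E. Telatar, T. J. Richardson and R. L. Urbanke, Finite-length analysis of low-density parity-check codes on the binary erasure channel, \emph{IEEE Trans. Inform. Theory} 48 (2002).
\end{thebibliography}
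\end{document}
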